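# Robo-advising: Learning Risk Preferences without Ever Underperforming the Investor

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a robo-advisor can promise every client at least the expected utility she would obtain alone, for every distribution of her mistakes and after any number of solicitations. For any nondegenerate finite menu of portfolios, we find the highest utility compatible with this promise and give an algorithm that approaches it monotonically. The optimal portfolio can be learned under the promise if and only if any two adjacent preference cells have a convex union. In that case the minimax rate is also attainable. The condition always holds with one risk-aversion parameter, and fails if exactly three cells meet at an interior point. For a scalar risk score that must keep the promise on all menus at once, we determine the exact asymptotic loss of efficiency.

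## 1 Introduction

One argument for automated advice is that it protects investors from their own mistakes. Alsabah et al. (2019) formalize it in a model where the investor acts on a noisy version of her risk aversion that is correct on average. Their robo-advisor solicits a number of choices, averages the implied risk aversions, and then invests on its own. In simulations with uniform mistakes, it beats the stand-alone investor even when her decisions are costless.

A client may ask whether this holds for her. In general it does not. In Section 5 we exhibit an investor in their calibrated market who is hurt by averaging, and show that averaging $n$ answers can multiply an investor's loss by nearly $n$. Copying one of her choices never hurts her, but it never helps her either. We call a rule *safe* if no investor does worse under it, in expectation, than on her own. How much can a safe rule learn?

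The answer depends on the geometry of the menu. The portfolios that an investor sometimes chooses generate a possibly larger set, their *closure*. We prove that no safe rule ever leaves the closure, and that one safe algorithm converges to the best portfolio in it for every investor.

This leads to a dichotomy. Call the set of preferences for which a portfolio is optimal its *cell*. If any two adjacent cells have a convex union, a safe rule achieves the minimax loss of order $n^{-1/2}$. Otherwise, some investor is never offered her optimal portfolio by any safe rule, and every rule with the minimax rate hurts some investor by order $n^{-1/2}$. A menu of three portfolios and two risk factors can already be of the second kind. Adding a portfolio that the investor neither chooses nor should hold can remove the obstruction.

We then consider risk scores, which are computed once and used with whatever menu is later offered. The least asymptotic mean squared error of a safe score is $1+z^2$ times that of the average. Here $z$ is the normal quantile of the probability that the investor overstates her risk aversion.

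Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the algorithms and theorems, Section 5 gives numerical examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Literature Review

Our model is that of Alsabah et al. (2019), whose guarantees compare the robo-advisor with an omniscient one. Their comparison with the stand-alone investor is numerical. Later studies examine how often to interact with the client (Capponi et al., 2019) and other forms of feedback (Wang and Wong, 2026). We are not aware of a robo-advising guarantee against the investor herself that holds for all distributions of mistakes.

The closest question is that of Milli et al. (2017), who compare a learning robot with an obedient one. They show that a Bayesian robot has a nonnegative advantage, on average over a correct prior and under a correct model of human error. They also show that consistent estimation yields the maximal advantage in the limit. Byun and Wilder (2026) ask when an AI signal improves on a human signal throughout an uncertainty set of joint laws. We require a nonnegative advantage for each investor and each sample size, with her own answers as the only information.

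Safe policy improvement (Laroche et al., 2019) matches a baseline up to a tolerance and with high probability. Exact inequalities in expectation appear in monotone learning (Bousquet et al., 2022), where a learner is compared with its own past, and in the theory of improving rules (Schlag, 1998; Börgers et al., 2004). Schlag shows that improving rules in his bandit setting must imitate an observed action. Theorem 4.1(i) has the same flavor, but here a safe rule may select a portfolio that it has never seen chosen, and we identify exactly which ones.

Several of our tools are borrowed. Update (2) below is the replicator step of that literature, analyzed as in Cesa-Bianchi et al. (2007), and we mix in fresh weight as Herbster and Warmuth (1998) do. The contamination argument is in the style of Bahadur and Savage (1956), and the first case of Lemma 4.1 is the dominance argument of Pearce (1984). Cells and adjacency are standard in partial monitoring (Bartók et al., 2014). The property in Lemma 4.3 is analogous to local convexity of fans (Leung and Reiner, 2002).

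For risk scores, Proschan (1965) shows that averages are more concentrated than single observations when the noise is symmetric and log-concave. We need such a comparison for all bounded noise. Our lower bound adapts the argument of Pfanzagl (1970) for median-unbiased estimators. Our upper bound uses, with a different truncation, the Gaussian betting update that Martinez-Taboada and Ramdas (2026) introduced for confidence intervals. They start it from a fixed significance level, whereas we start it from the investor's empirical distribution.

## 3 Model

### 3.1 Portfolios and Optimization Criterion

We first fix a market state. Risk preferences lie in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior, and the menu $\mathcal A$ has $m\ge2$ portfolios. Portfolio $a$ has mean–risk utility

$$u_a(\theta)=\mu_a-\sum_{j=1}^d\theta_jD_{j,a},$$

where $\mu_a$ is its expected return and the $D_{j,a}$ are measures of its risk. Alsabah et al. (2019) consider $d=1$. Larger $d$ allows separate attitudes to, say, variance and tail risk. We use only that $u_a$ is affine, and we rescale all utilities by a common affine map so that they lie in $[0,1]$ on $\Theta$.

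For a lottery $q$ over portfolios, let $u_q=\sum_aq(a)u_a$. Let $V=\max_au_a$, and let $A(\theta)$ be the set of optimal portfolios at $\theta$. The **cell** of $a$ is $R_a=\{\theta\in\Theta:a\in A(\theta)\}$.

**Assumption 3.1.** (i) Each portfolio is the unique optimum at some point of $\Theta$. (ii) Portfolios that are jointly optimal at some point of $\Theta$ are jointly optimal at some interior point.

This excludes redundant portfolios and ties that occur only on the boundary.

### 3.2 Investor's Behavior

**Investor's Choice Model.** An investor is a distribution $P$ on $\Theta$, whose mean $\theta$ is her true preference. At each decision she draws an independent $X\sim P$ and selects $g(X)\in A(X)$, where $g$ is a fixed measurable selection. Her expected utility is

$$U_I(P)=\mathbb E\,u_{g(X)}(\theta).$$

A solicitation reveals $X$, which we call an *answer*. Alsabah et al. (2019) obtain this from an invertibility assumption. We assume it directly, so the elicitation device may be finer than the menu.

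They also confine preferences to a finite grid, and take the support and variance of mistakes as known. We allow every $P$. This strengthens our positive results, while our impossibility results rely on the larger class.

### 3.3 Robo-Advisor Policy

A **rule** $\pi$ maps $n\ge1$ answers measurably to a lottery over portfolios. Its value is $U(\pi,P)=\mathbb E\,u_\pi(\theta)$, and its **loss** is $V(\theta)-U(\pi,P)$.

**Definition 3.1.** A rule is **safe** if $U(\pi,P)\ge U_I(P)$ for every $P$.

In the dynamic model, the market follows a Markov chain independent of actions and mistakes, and each decision by the investor costs her $\kappa$. The robo-advisor solicits her on the first $n(s)$ visits to state $s$, and applies a rule on later visits.

Given the market path, its expected reward equals the stand-alone investor's in soliciting periods. In the other periods the difference is $\kappa+U(\pi,P)-U_I(P)$. Safety of the rules is therefore exactly what makes the robo-advisor at least as good in every period, for every investor and every $\kappa\ge0$. Accordingly, we work with a single state.

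## 4 Safe Rewards

### 4.1 Algorithm

**Definition 4.1.** The **closure** of a nonempty set $S\subseteq\mathcal A$ is

$$\operatorname{cl}(S)=\bigcap\{A(x):x\in\Theta,\ S\subseteq A(x)\},$$

with $\operatorname{cl}(S)=\mathcal A$ if there is no such $x$.

Thus $\operatorname{cl}(S)$ consists of the portfolios that are optimal whenever all of $S$ is. The first lemma says that these can be tried at no cost.

**Lemma 4.1.** *There is $\gamma>0$ such that each nonempty $S$ admits a lottery $q^S$ with*

$$u_{q^S}\ge\frac1{|S|}\sum_{a\in S}u_a\ \text{ on }\Theta,\qquad q^S(b)\ge\gamma\ \text{ for all }b\in\operatorname{cl}(S).\tag{1}$$

Weight can then be shifted toward better portfolios. For a lottery $w$, an answer $x$ and $0\le\eta\le1/2$, define the lottery

$$\operatorname{Up}(w,x,\eta)(a)=w(a)\big[1+\eta\,(u_a(x)-u_w(x))\big].\tag{2}$$

**Lemma 4.2.** *Fix $w$ and let $w'=\operatorname{Up}(w,X,\eta)$ with $X\sim P$. Then $\mathbb E\,u_{w'}(\theta)\ge u_w(\theta)$. Moreover, for each set $B$ with $w(B)>0$,*

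$$\mathbb E\ln\frac{w'(B)}{w(B)}\ge\eta\Big(\inf_{b\in B}u_b(\theta)-u_w(\theta)\Big)-\eta^2.$$

**Algorithm 1.** After answer $n=1,2,\dots$:

1. Let $p_n$ be the empirical distribution of $g(X_1),\dots,g(X_n)$, and $S_n$ its support. Set
$$q_n=p_n+\frac{|S_n|}{n}\big(q^{S_n}-\operatorname{Unif}(S_n)\big).$$
2. Set $w_1=q_1$ and, for $n\ge2$,
$$w_n=(1-n^{-2})\operatorname{Up}\Big(w_{n-1},X_n,\frac1{2\sqrt n}\Big)+n^{-2}q_n.$$
3. Output $\pi_n=(nw_n+p_n)/(n+1)$.

Step 1 gives a lottery because $p_n\ge1/n$ on $S_n$. The algorithm does not need to know how many answers it will receive.

### 4.2 Attainable Value and Learning Speed

Let $S(P)$ be the set of portfolios that investor $P$ chooses with positive probability. Our first theorem identifies what safe advice can achieve for her.

**Theorem 4.1.** *For every investor $P$:*

*(i) Every safe rule selects a portfolio in $\operatorname{cl}(S(P))$ with probability one.*

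*(ii) The rules of Algorithm 1 satisfy*

$$U_I(P)\le U(\pi_1,P)\le U(\pi_2,P)\le\cdots\longrightarrow\max_{a\in\operatorname{cl}(S(P))}u_a(\theta).$$

Hence no safe rule, even one designed with a particular investor in mind, exceeds the limit of Algorithm 1. We next determine when this limit is always $V(\theta)$.

**Definition 4.2.** Distinct portfolios $a,b$ are **adjacent** if $A(x)=\{a,b\}$ at some interior point $x$. The menu is **pairwise convex** if $R_a\cup R_b$ is convex for every adjacent pair.

**Lemma 4.3.** *In a pairwise convex menu, $\bigcup_{a\in\operatorname{cl}(S)}R_a$ is convex for every nonempty $S$.*

Our main result is the following. Its constants depend only on the menu and $\Theta$.

**Theorem 4.2.** *(i) Suppose the menu is pairwise convex. Then the loss of Algorithm 1 tends to zero for every investor. Moreover, for each $n$ there is a safe rule with loss at most $C/\sqrt n$ for all investors. No sequence of rules, safe or not, has worst-case loss of smaller order.*

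*(ii) Suppose the menu is not pairwise convex. Then there is an investor for whom every safe rule selects an optimal portfolio with probability zero. Moreover, there are $C,\epsilon_0>0$ with the following property. If a rule $\pi$ uses $n$ answers and has loss at most $\epsilon\in(0,\epsilon_0]$ for all investors, then some investor has*

$$U_I(P)-U(\pi,P)\ge\frac\epsilon2\,e^{-Cn\epsilon^2}.$$

Taking $\epsilon$ of order $n^{-1/2}$ in (ii) shows that the harm is as large as the learning error itself, up to a constant. The criterion is often easy to check.

**Corollary 4.1.** *The menu is pairwise convex if $d=1$, or more generally if its cells are the chambers of a hyperplane arrangement. It is not pairwise convex if exactly three portfolios are optimal at some interior point.*

Arrangements arise when a portfolio is built from separate include-or-exclude decisions with additive utility. The obstruction also disappears when weights can be adjusted continuously and diversification is strictly beneficial.

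**Proposition 4.1.** *Replace the finite menu by a compact convex set of portfolio weights. Suppose $u_a(\theta)$ is jointly continuous, affine in $\theta$ and strictly concave in $a$. Then there are safe rules whose values are nondecreasing in $n$ and converge to $V(\theta)$ for every investor.*

### 4.3 Risk Scores

Now let $\Theta=[0,1]$. A **score** is a possibly randomized estimate $\hat\theta_n\in[0,1]$ that does not depend on the menu. The robo-advisor invests in $g(\hat\theta_n)$.

If a menu has cell boundaries $c_j$ and ties go to the left cell, then

$$u_{g(x)}(\theta)=u_{g(0)}(\theta)+\sum_jh_j(\theta-c_j)\mathbf 1\{x>c_j\}$$

with $h_j>0$. A score is therefore safe for all such menus if and only if

$$(\theta-c)\big[\mathbb P(\hat\theta_n>c)-P(X>c)\big]\ge0\quad\text{for all }P\text{ and all }c\in(0,1).\tag{3}$$

We call such a score safe. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

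**Algorithm 2.** Input $n$. Set $k=\lceil n^{2/3}\rceil$ and $N=n-k$.

1. Let $\hat\sigma$ be the empirical standard deviation of the first $k$ answers, and $G_0(c)$ the fraction of them that exceed $c$.
2. Call the remaining answers $Y_0,\dots,Y_{N-1}$. For $0\le i<N$ and $c\in[0,1]$, set
$$G_{i+1}(c)=G_i(c)+\psi_i(G_i(c))\,(Y_i-c),\qquad\psi_i(p)=\min\Big\{p,\ 1-p,\ \frac{\phi(\Phi^{-1}(p))}{\hat\sigma\sqrt{n-i}}\Big\},$$
with $\psi_i=0$ if $\hat\sigma=0$.
3. Draw $\hat\theta_n$ from the distribution on $[0,1]$ with survival function $G_N$.

**Theorem 4.3.** *Algorithm 2 is safe for every $n$. Let $P$ have variance $\sigma^2$ and no atom at $\theta$, and put $z=\Phi^{-1}(P(X>\theta))$. Every sequence of safe scores satisfies*

$$\liminf_{n\to\infty}\ n\,\mathbb E(\hat\theta_n-\theta)^2\ge\sigma^2(1+z^2).$$

*For Algorithm 2, $n\,\mathbb E(\hat\theta_n-\theta)^2\to\sigma^2(1+z^2)$, and $\sqrt n(\hat\theta_n-\theta)/\sigma$ converges in law to $\mathcal N(z,1)$.*

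The lower bound holds for each such investor, not only in the worst case. Intuitively, a safe score must fall above $\theta$ about as often as the investor does, and this forces a bias of $z$ standard errors.

## 5 Calibration and Examples

### 5.1 Harm from Averaging

In the medium-volatility state of Alsabah et al. (2019), the risky asset has a monthly excess return of $0.675\%$ and a standard deviation of $4\%$. Risk aversion lies in $\{2.2,2.3,\dots,8.3\}$. The mean–variance weight at risk aversion $x$ is about $2.11/x$. Ignoring the rounding of weights, the loss from acting on $x$ is proportional to $(1-\theta/x)^2$.

Consider an investor who answers $2.2$ with probability $60/61$ and $8.3$ otherwise, so that $\theta=2.3$. Alone, she has $\mathbb E(1-\theta/X)^2\approx0.0106$. With three solicitations, their rounded average equals $2.2$, $4.2$, $6.3$ or $8.3$ with binomial probabilities, and the same expectation is about $0.0120$. Her loss rises by $13\%$.

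With two portfolios the effect can be much larger. Let $\Theta=[0,1]$, put the cell boundary at $1/(2n)$, and let $X$ be Bernoulli with mean $\epsilon<1/(2n)$. The investor errs with probability $\epsilon$, while the average of $n$ answers errs with probability $1-(1-\epsilon)^n$. The ratio tends to $n$ as $\epsilon\to0$.

Algorithm 2 rules out both outcomes. By Theorem 4.3, this protection is asymptotically free for symmetric continuous mistakes. If the investor overstates her risk aversion $16\%$ of the time and understates it otherwise, it roughly doubles the number of solicitations needed for a given small mean squared error.

### 5.2 Two Risk Factors

Let $\Theta=[1,3]^2$. The menu contains cash and two funds exposed to different risks. Their utilities before rescaling are

$$0,\qquad2-\theta_1,\qquad2-\theta_2.$$

An investor answers $(1.5,3)$ or $(3,1.5)$ with equal probability. She always buys one of the funds, although cash is optimal at her true preference $(2.25,2.25)$. At $(1.5,1.5)$ the two funds are the only optimal portfolios, so their closure excludes cash. No safe rule ever moves her to cash.

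Now add a portfolio holding both funds, with utility $4-\theta_1-\theta_2$. She never chooses it, and it is her worst option. But the cells are now four quadrants, so Algorithm 1 converges to cash. The reason is that an even lottery over the two funds has, for every preference, the same utility as an even lottery over cash and the new portfolio.

## 6 Concluding Remarks and Future Developments

Whether a robo-advisor can learn without underperforming any client is a property of its menu. With a single risk-aversion parameter it always can. With several parameters and a finite menu, pairwise convexity is necessary and sufficient, which makes the guarantee a matter of product design.

Our guarantees hold in expectation, over the answers and the robo-advisor's randomization. The constant in Theorem 4.2(i) has not been optimized, and its best dependence on the menu is open. Another open problem is to describe the safe value when a solicitation reveals only the chosen menu item.

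# Appendix

## A Proofs

We use three elementary facts.

**(F1)** $A(y)\subseteq A(x)$ for all $y$ near $x$, by continuity.

**(F2)** If $A(x)\cap A(y)\ne\emptyset$ and $0<t<1$, then $A(tx+(1-t)y)=A(x)\cap A(y)$. Indeed, $u_a(tx+(1-t)y)\le tV(x)+(1-t)V(y)$, with equality exactly on that intersection. Consequently, if $S\subseteq A(x)$ for some $x$, then $\operatorname{cl}(S)=A(\theta^*)$ for an interior point $\theta^*$. To see this, average finitely many points that realize the intersection in Definition 4.1, including an interior one given by Assumption 3.1(ii).

**(F3)** Three portfolios that are optimal at the same point have affinely independent gradients. Otherwise one of their utility functions would be a convex combination of the other two, contrary to Assumption 3.1(i).

**Proof of Lemma 4.1.** Let $f=|S|^{-1}\sum_{a\in S}u_a$. There are finitely many sets $S$, so it suffices to obtain positive weights on $\operatorname{cl}(S)$.

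Suppose first that no $A(x)$ contains $S$. By compactness, $V-f\ge\delta$ on $\Theta$ for some $\delta\in(0,1]$. The minimax theorem gives a lottery $q$ with $u_q\ge f+\delta$ on $\Theta$. Take $q^S=(1-\delta)q+\delta\operatorname{Unif}(\mathcal A)$.

Otherwise $F=\operatorname{cl}(S)$ equals $A(\theta^*)$ for an interior $\theta^*$. We claim that $\nabla f$ lies in the relative interior of $\operatorname{conv}\{\nabla u_a:a\in F\}$. If not, some vector $v$ satisfies $v\cdot\nabla u_a\le v\cdot\nabla f$ for all $a\in F$, with at least one strict inequality. Equality holds on $S$, because $\nabla f$ is the average over $S$. For small $\epsilon>0$ we then have $S\subseteq A(\theta^*+\epsilon v)\subsetneq F$, contradicting $F=\operatorname{cl}(S)$.

Hence $\nabla f=\nabla u_q$ for a lottery $q$ whose support is exactly $F$. Since $u_q(\theta^*)=V(\theta^*)=f(\theta^*)$, we have $u_q=f$. ∎

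**Proof of Lemma 4.2.** Since $\mathbb E\,u_a(X)=u_a(\theta)$,

$$\mathbb E\,u_{w'}(\theta)=u_w(\theta)+\eta\operatorname{Var}_{a\sim w}\big(u_a(\theta)\big).$$

Also, $w'(B)/w(B)=1+\eta\,(u_{w(\cdot\mid B)}(X)-u_w(X))$. Apply $\ln(1+y)\ge y-y^2$, valid for $|y|\le1/2$, and take expectations. ∎

**Proof of Theorem 4.1.** (i) We may assume that $\operatorname{cl}(S(P))\ne\mathcal A$, so that it equals $A(\theta^*)$ for an interior $\theta^*$. For small $\epsilon>0$, the point $y=(\theta^*-\epsilon\theta)/(1-\epsilon)$ lies in $\Theta$ and satisfies $A(y)\subseteq A(\theta^*)$.

The investor $P'=\epsilon P+(1-\epsilon)\delta_y$ has mean $\theta^*$ and chooses only in $A(\theta^*)$. Thus $U_I(P')=V(\theta^*)$, and a safe rule must choose in $A(\theta^*)$ almost surely under $P'$. Since $P'^{\otimes n}\ge\epsilon^nP^{\otimes n}$, it does so under $P$ as well.

(ii) Let $d_n=\mathbb E\,u_{w_n}(\theta)-U_I(P)$. We have $\mathbb E\,u_{p_n}(\theta)=U_I(P)$, and $u_{q_n}\ge u_{p_n}$ by (1). Hence $d_1\ge0$. As $X_n$ is independent of $w_{n-1}$, Lemma 4.2 gives $d_n\ge(1-n^{-2})d_{n-1}$. Therefore

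$$U(\pi_n,P)-U_I(P)=\frac n{n+1}d_n\ge\frac{n-1}nd_{n-1}=U(\pi_{n-1},P)-U_I(P).$$

This proves safety and monotonicity.

For the limit, let $b_n$ maximize $u_b(\theta)$ over $\operatorname{cl}(S_n)$. By (1), $w_n(b_n)\ge\gamma/n^3$. Condition on the first $n$ answers, and apply Lemma 4.2 at steps $i=n+1,\dots,2n$ with $\eta_i=1/(2\sqrt i)$. Since $w_{2n}(b_n)\le1$,

$$\sum_{i=n+1}^{2n}\eta_i\,\mathbb E\big[u_{b_n}(\theta)-u_{w_{i-1}}(\theta)\big]\le\ln\frac{n^3}\gamma+\sum_{i=n+1}^{2n}\big(\eta_i^2-\ln(1-i^{-2})\big)=O(\ln n).\tag{4}$$

Here $\sum\eta_i\ge\sqrt n/3$. By monotonicity, $\mathbb E\,u_{w_{i-1}}(\theta)\le U(\pi_{2n},P)+1/n$. Thus

$$U(\pi_{2n},P)\ge\mathbb E\,u_{b_n}(\theta)-O(\ln n/\sqrt n).$$

Almost surely $S_n=S(P)$ for all large $n$. The limit is therefore at least the stated maximum, and by (i) it is no larger. ∎

**Proof of Lemma 4.3.** Write $R(F)=\bigcup_{a\in F}R_a$. Since $R(\mathcal A)=\Theta$, by (F2) it suffices to treat $F=A(\theta^*)$ with $\theta^*$ interior. We use induction on $|F|$. Cells are convex, and the case $|F|=2$ is the hypothesis.

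Let $|F|\ge3$, and let $L$ be the affine subspace on which all $u_a$ with $a\in F$ agree. It contains $\theta^*$ and, by (F3), has codimension at least two.

Take $y\in R(F)\setminus L$. The set $F'=F\cap A(y)$ is a nonempty proper subset of $F$. By (F2) it is the optimal set at the interior point $(\theta^*+y)/2$, so $R(F')$ is convex by induction. Cells are closed, so $R(F)$ and $R(F')$ coincide near $y$. Hence $R(F)$ is locally convex at $y$. By (F1), it also contains a neighborhood of $\theta^*$.

For almost every pair $x,x'\in R(F)$, the triangle $T$ with vertices $\theta^*,x,x'$ meets $L$ only at $\theta^*$. The set $T\cap R(F)$ is then closed and locally convex. It is connected, being star-shaped about $\theta^*$. The Tietze–Nakajima theorem (Tietze, 1928) states that a closed, connected, locally convex subset of $\mathbb R^d$ is convex. Thus $[x,x']\subseteq R(F)$.

Each cell is convex with nonempty interior, so such pairs are dense in $R(F)^2$. As $R(F)$ is closed, it is convex. ∎

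The rate in Theorem 4.2 needs two further properties of adjacent portfolios.

**Lemma A.1.** *(a) In a pairwise convex menu, if $b$ is adjacent to $a$ and $u_b(x)>u_a(x)$, then $b\in\operatorname{cl}(\{a,g(x)\})$.*

*(b) There is $C_0$ such that, for all $a$ and $\theta$,*

$$V(\theta)-u_a(\theta)\le C_0\max_{b\text{ adjacent to }a}\big(u_b(\theta)-u_a(\theta)\big)_+.$$

**Proof.** (a) Let $A(\theta^*)=\{a,b\}$. The convex set $R(\operatorname{cl}(\{a,g(x)\}))$ contains $\theta^*$ and $x$. On the open segment between them, $b$ is the unique optimum near $\theta^*$. So $b$ belongs to the closure.

(b) Fix an interior point $x_a$ at which $a$ beats all other portfolios by some $\beta>0$. By continuity and (F3), it suffices to consider $\theta\notin R_a$ such that no point of $[x_a,\theta]$ has three optimal portfolios.

Let $y=x_a+t(\theta-x_a)$ be the last point of this segment in $R_a$. Then $0<t<1$, the point $y$ is interior, and $A(y)=\{a,b\}$ for some $b$. In particular, $a$ has an adjacent portfolio. Since $u_b-u_a$ vanishes at $y$ and is at most $-\beta$ at $x_a$, it is at least $\beta(1-t)$ at $\theta$.

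For any $a'$, the function $h=u_{a'}-u_a$ satisfies

$$h(\theta)=h(y)+(1-t)\big(h(\theta)-h(x_a)\big)\le2(1-t).$$

The claim follows with $C_0$ the largest value of $2/\beta$ over $a$. ∎

**Proof of Theorem 4.2(i).** Answers lie almost surely in $R(\operatorname{cl}(S(P)))$, which is compact and, by Lemma 4.3, convex. It therefore contains $\theta$. So $\operatorname{cl}(S(P))$ contains an optimal portfolio, and Theorem 4.1 gives the first claim.

*Construction of the rule.* Let $k=\lfloor(n-1)/(2m+1)\rfloor$. If $k=0$, output $g(X_1)$. Otherwise start from the lottery $v=\delta_{g(X_1)}$ and perform $m$ rounds. Each round uses fresh answers $Y_1,\dots,Y_k,Z_1,\dots,Z_k$ as follows.

1. For each $a$, set $v_a=\frac1k\sum_iq^{\{a,g(Y_i)\}}$.
2. For each pair $(a,b)$, let $\lambda=u_b-u_a$, and let $\hat r$ be the fraction of the $Y_i$ with $\lambda(Y_i)>0$. If $b$ is not adjacent to $a$, or if $\hat r=0$, set $K_{ab}=v_a$. Otherwise obtain $K_{ab}$ from $v_a$ by applying (2) to its conditional distribution on $\{a,b\}$, successively with $Z_1,\dots,Z_k$ and with $\eta=1/(2\sqrt{k\hat r})\le1/2$. Weights outside $\{a,b\}$ are unchanged.
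3. Set $K_a=\frac1m\sum_bK_{ab}$, and replace $v$ by $\sum_av(a)K_a$.

After the last round, apply (2) to $v$ with $k$ further answers and $\eta=1/(2\sqrt k)$. Output the result.

*Safety.* By (1) and Lemma 4.2, $\mathbb E\,u_{K_a}(\theta)\ge\frac12(u_a(\theta)+U_I(P))$. The lotteries $K_a$ are independent of the current $v$, so each round preserves the inequality $\mathbb E\,u_v(\theta)\ge U_I(P)$. The final updates preserve it too.

*One pair in one round.* Fix $\Delta\in(0,1]$. Call $(a,b)$ *improving* if the portfolios are adjacent and $\lambda(\theta)\ge\Delta$. For such a pair, let $r=P(\lambda(X)>0)$. Since $|\lambda|\le1$ and $\mathbb E\lambda(X)\ge\Delta$,

$$r\ge\Delta,\qquad\mathbb E\lambda(X)^2\le\mathbb E|\lambda(X)|\le2\,\mathbb E\lambda(X)_+\le2r.$$

By Chebyshev's inequality, $r/2\le\hat r\le2r$ except with probability $4/(kr)\le4/(k\Delta^2)$. Condition on values of the $Y_i$ for which these bounds hold. By (1) and Lemma A.1(a), $v_a(a)\ge\gamma$ and $v_a(b)\ge\gamma r/2$.

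If $b$ has share $s$ within the pair, an update multiplies its odds by

$$\frac{1+\eta(1-s)\lambda(Z_i)}{1-\eta s\lambda(Z_i)}\ge\exp\big(\eta\lambda(Z_i)-\eta^2\lambda(Z_i)^2\big).$$

Let $W$ be the sum of these $k$ exponents. Since $k\eta^2\mathbb E\lambda(X)^2\le1$,

$$\mathbb EW\ge\frac{\Delta\sqrt k}{3\sqrt r}-1,\qquad\operatorname{Var}W\le\frac94.$$

The final odds are at least one if $W\ge\ln(2/(\gamma r))$. Choose $C_1$ such that $1+\ln(2/(\gamma r))\le C_1/\sqrt r$ for all $r\in(0,1]$. If $\Delta\sqrt k\ge6C_1$, then $\mathbb EW$ exceeds the required level by at least $\Delta\sqrt k/6$. By Chebyshev's inequality, the level is missed with probability at most $81/(k\Delta^2)$.

Thus $K_{ab}(b)\ge\gamma/2$ except with probability $C/(k\Delta^2)$. After enlarging $C$, this statement is trivial when $\Delta\sqrt k<6C_1$.

*All rounds.* By a union bound, except with probability $C'/(k\Delta^2)$, we have $K_a(b)\ge\gamma/(2m)$ for all improving pairs in all rounds. We always have $K_a(a)\ge\gamma/m$, from the term $K_{aa}$.

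Starting at $g(X_1)$, follow improving pairs as long as possible, and then stay in place. Utility increases at each move, so there are at most $m-1$ moves. By Lemma A.1(b), the endpoint has loss at most $C_0\Delta$. On the event above, its weight after $m$ rounds is at least $\gamma'=(\gamma/(2m))^m$.

Let $\Lambda$ be the least loss among portfolios of weight at least $\gamma'$ after $m$ rounds. Such portfolios always exist, since $\gamma'\le1/m$. We have shown that $\mathbb P(\Lambda>C_0\Delta)\le C'/(k\Delta^2)$ for all $\Delta\in(0,1]$, and $\Lambda\le C_0$ always. Integrating gives $\mathbb E\Lambda=O(k^{-1/2})$.

Finally, condition on the $m$ rounds and apply Lemma 4.2 to a portfolio attaining $\Lambda$. Sum the logarithmic inequality over the last $k$ updates. Expected utility does not decrease along them, so the conditional loss of the output is at most

$$\Lambda+\frac{\ln(1/\gamma')+k\eta^2}{k\eta}=\Lambda+O(k^{-1/2}).$$

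*Optimality of the order.* Take an interior $\theta^*$ with $A(\theta^*)=\{a,b\}$. Choose nearby points $x,y$ with midpoint $\theta^*$ such that $A(x)=\{a\}$ and $A(y)=\{b\}$. The two investors on $\{x,y\}$ who give $x$ probability $\frac12\pm\frac1{4\sqrt n}$ have different unique optima, each with a margin of order $n^{-1/2}$. The laws of their $n$ answers have bounded Kullback–Leibler divergence. Le Cam's two-point bound gives a loss of order $n^{-1/2}$ for one of them. ∎

**Proof of Theorem 4.2(ii).** Let $A(\theta^*)=\{a,b\}$ with $R_a\cup R_b$ not convex. Choose $x\in R_a$ and $y\in R_b$ such that $[x,y]$ leaves this union. After a small perturbation using (F2), we may assume $A(x)=\{a\}$ and $A(y)=\{b\}$.

Let $\theta_1$ be the point of $[x,y]$ where $u_a=u_b$. If it belonged to one of the two cells, it would belong to both, and the segment would lie in their union. So neither $a$ nor $b$ is optimal at $\theta_1$. Let $P_1$ be the distribution on $\{x,y\}$ with mean $\theta_1$. Then $\operatorname{cl}(S(P_1))=\{a,b\}$, and Theorem 4.1(i) gives the first claim.

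For the second, let $P_t=tP_1+(1-t)\delta_{\theta^*}$, with mean $\theta_t$. All these investors choose in $\{a,b\}$, and $u_a(\theta_t)=u_b(\theta_t)$. Let $t_0\in(0,1)$ be the largest $t$ with $a\in A(\theta_t)$.

For $a'\notin\{a,b\}$, the affine functions $t\mapsto u_a(\theta_t)-u_{a'}(\theta_t)$ are at least some $\beta>0$ at $0$. They are nonnegative at $t_0$, where one of them vanishes. Hence every portfolio outside $\{a,b\}$ has loss at least $\beta s$ at $\theta_{t_0-s}$, while $a$ and $b$ have loss at least $\beta s$ at $\theta_{t_0+s}$.

Set $s=2\epsilon/\beta$, and choose $\epsilon_0$ so that $s\le\frac12\min(t_0,1-t_0)$. Let $\rho_\pm$ be the probability that $\pi$ selects outside $\{a,b\}$ under $P_{t_0\pm s}$. The bound on its loss gives $\rho_+\ge1/2$. By the Cauchy–Schwarz inequality,

$$\rho_+^2\le\rho_-\big(1+\chi^2(P_{t_0+s}\,\|\,P_{t_0-s})\big)^n=\rho_-\Big(1+\frac{4s^2}{(t_0-s)(1-t_0+s)}\Big)^n\le\rho_-e^{Cn\epsilon^2}.$$

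The investor $P_{t_0-s}$ has zero loss on her own. Under $\pi$, her loss is at least $\beta s\rho_-\ge\frac\epsilon2e^{-Cn\epsilon^2}$. ∎

**Proof of Corollary 4.1.** Two adjacent chambers of an arrangement form a single chamber once the hyperplane between them is deleted. This includes intervals on a line.

Suppose instead that $A(\theta^*)=\{a,b,a'\}$ at an interior point. By (F3), the map $(u_a-u_{a'},u_b-u_{a'})$ takes all small values near $\theta^*$, where no other portfolio is optimal. The value $(\epsilon,\epsilon)$ shows that $a$ and $b$ are adjacent. Nearby points with values $(\epsilon,-2\epsilon)$ and $(-2\epsilon,\epsilon)$ lie in $R_a$ and $R_b$, and their midpoint lies in neither. ∎

**Proof of Proposition 4.1.** Let $\bar a_n$ be the average of the weight vectors $g(X_1),\dots,g(X_n)$, and let $\nu$ be a distribution with full support on $\mathcal A$. Run Algorithm 1 with

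$$q_n=(1-\epsilon_n)\delta_{\bar a_n}+\epsilon_n\nu,\qquad\epsilon_n=\min_{x\in\Theta}\big[u_{\bar a_n}(x)-u_{p_n}(x)\big].$$

By concavity, $\epsilon_n\in[0,1]$. Also $u_{q_n}\ge u_{\bar a_n}-\epsilon_n\ge u_{p_n}$, so safety and monotonicity follow as in Theorem 4.1.

If $g(X)$ is almost surely constant, that portfolio is optimal at $\theta$, and safety already gives the value $V(\theta)$. Otherwise $\epsilon_n$ converges almost surely to a constant $\epsilon>0$. This follows from the law of large numbers, which is uniform on $\Theta$ for affine functions, together with the strict Jensen inequality and compactness.

Fix $\delta>0$ and let $B=\{a:u_a(\theta)>V(\theta)-\delta\}$. On the event $E_n=\{\epsilon_n\ge\epsilon/2\}$ we have $w_n(B)\ge\epsilon\nu(B)/(2n^2)$. Repeating (4) on $E_n$, with $B$ in place of $b_n$, gives

$$U(\pi_{2n},P)\ge(V(\theta)-\delta)\,\mathbb P(E_n)-o(1).$$

Since $\mathbb P(E_n)\to1$ and $\delta$ is arbitrary, the claim follows. ∎

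## B The Price of a Safe Score

**Proof of Theorem 4.3.** *Safety.* Each $\psi_i$ is concave and lies between $0$ and $\min(p,1-p)$, so it is $1$-Lipschitz. The continuous map $(p,c)\mapsto p+\psi_i(p)(Y_i-c)$ is therefore nondecreasing in $p$ and nonincreasing in $c$. It takes values in $[0,1]$ and vanishes at $p=0$. By induction, every $G_i$ is the survival function of a distribution on $[0,1]$.

Moreover, $\mathbb EG_0(c)=P(X>c)$ and

$$\mathbb EG_{i+1}(c)-\mathbb EG_i(c)=(\theta-c)\,\mathbb E\psi_i(G_i(c)).$$

Summing over $i$ gives (3).

From now on, $P$ is fixed and has no atom at $\theta$. Then $\sigma>0$ and $z$ is finite. Write $T_n=\sqrt n(\hat\theta_n-\theta)/\sigma$.

*Lower bound.* Fix $t>0$ and put $c_n=\theta+t\sigma/\sqrt n$. For large $n$, define $Q_n$ by

$$\frac{dQ_n}{dP}(x)=1+\frac{(t+1/n)(x-\theta)}{\sigma\sqrt n}.$$

Its mean exceeds $c_n$. By (3), the probability of $\{\hat\theta_n>c_n\}$ under $Q_n$ is at least $Q_n(X>c_n)$, which tends to $\Phi(z)$.

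Under $P$, the log-likelihood ratio of the $n$ answers converges in law to $\mathcal N(-t^2/2,t^2)$. The Neyman–Pearson lemma therefore gives

$$\liminf\mathbb P(T_n>t)\ge\Phi(z-t).$$

Tilting in the opposite direction gives $\liminf\mathbb P(T_n\le-t)\ge\Phi(-z-t)$. These are the two tails of $\mathcal N(z,1)$. Integrating against $2t\,dt$ and applying Fatou's lemma yields $\liminf\mathbb ET_n^2\ge1+z^2$.

*Attainment.* Put $\ell=\ln n$, and fix $c=\theta+t\sigma/\sqrt n$ with $|t|\le\ell$. The estimates below are uniform in such $t$, with constants depending on $P$. Call an event *negligible* if its probability is $O(e^{-\alpha\ell^2})$ for some $\alpha>0$. Define

$$r_i=n-i,\qquad\xi_i=Y_i-c,\qquad y_i=\Phi^{-1}(G_i(c)),\qquad M_i=\sqrt{r_i/n}\;y_i.$$

By Hoeffding's inequality, outside a negligible event, both $|\hat\sigma-\sigma|$ and $|G_0(c)-P(X>c)|$ are at most $\ell/\sqrt k$. Condition on first $k$ answers with this property. Then $M_0=z+o(1)$.

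Let $\tau$ be the first index with $|M_\tau|>3\ell$, or $\infty$ if there is none. For $i<\tau\wedge N$,

$$\frac{1+|y_i|}{\hat\sigma\sqrt{r_i}}=O(\ell\sqrt n/k)=o(1).$$

Since $\phi(y)\le(1+|y|)\Phi(-|y|)$, the minimum defining $\psi_i$ is then attained by its third term. Thus $y_{i+1}=H(\xi_i/(\hat\sigma\sqrt{r_i}))$, where $H(\delta)=\Phi^{-1}(\Phi(y_i)+\phi(y_i)\delta)$.

We have $H'=\phi(y_i)/\phi(H)$, $H''=HH'^2$ and $H'''=(1+2H^2)H'^3$. For $|\delta|(1+|y_i|)\le1/10$, the first identity gives $H'\le2$ and $|H-y_i|\le2|\delta|$. Hence

$$H(\delta)=y_i+\delta+\tfrac12y_i\delta^2+O\big((1+y_i^2)|\delta|^3\big).$$

Multiplying by $\sqrt{(r_i-1)/n}$ gives

$$M_{i+1}-M_i=\frac{\xi_i}{\hat\sigma\sqrt n}+\frac{M_i}{2r_i}\Big(\frac{\xi_i^2}{\hat\sigma^2}-1\Big)+O\Big(\frac{\ell^2\sqrt n}{r_i^2}\Big).\tag{5}$$

Sum (5) over $i<j$, where $j\le\tau\wedge N$. The terms are controlled as follows.

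- The remainders total $O(\ell^2\sqrt n/k)=o(1)$.
- The conditional means of the middle terms are $O(\ell^2/(r_i\sqrt k))$, and total $O(\ell^3/\sqrt k)$.
- The centered middle terms, stopped at $\tau$, are martingale differences of size $O(\ell/r_i)$. By the maximal Azuma inequality, all their partial sums are at most $\ell^2/\sqrt k$ in absolute value, outside a negligible event.
- By the maximal Hoeffding inequality, $\max_j|\sum_{i<j}(Y_i-\theta)|\le\ell\sigma\sqrt n$ outside a negligible event.

Outside these events, for all $j\le\tau\wedge N$,

$$M_j=z+\frac1{\sigma\sqrt n}\sum_{i<j}(Y_i-\theta)-\frac{tj}n+o(1).$$

In particular $|M_j|\le2\ell+O(1)<3\ell$ for large $n$, so $\tau>N$. With $W_n=\sum_{i<N}(Y_i-\theta)/(\sigma\sqrt n)$, we obtain $M_N=z+W_n-t+o(1)$.

Now $\mathbb P(T_n>t)=\mathbb E\,\Phi(\sqrt{n/k}\,M_N)$, and $\sqrt{n/k}$ is of order $n^{1/6}$. So for each fixed $\epsilon>0$, all large $n$ and all $|t|\le\ell$,

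$$\mathbb P(z+W_n>t+\epsilon)-n^{-2}\le\mathbb P(T_n>t)\le\mathbb P(z+W_n>t-\epsilon)+n^{-2}.\tag{6}$$

The central limit theorem now shows that $T_n$ converges in law to $\mathcal N(z,1)$.

Finally, (6) and Hoeffding's inequality give $\mathbb P(|T_n|>t)\le Ce^{-\alpha t^2}+3n^{-2}$ for all $t\ge0$, where for $t>\ell$ we use the bound at $t=\ell$. Since $|T_n|\le\sqrt n/\sigma$, the second term contributes $O(1/n)$ to $\mathbb ET_n^2$. Hence $T_n^2$ is uniformly integrable, and $\mathbb ET_n^2\to1+z^2$. ∎
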